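# Optimal Reliable Networks and the Range of the Price of Reliability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meirom, Mannor and Orda introduced a network formation game in which players need two disjoint paths to one another. They defined its *price of reliability* and observed that it can be smaller than one. We ask how large and how small it can be, under symmetric reliability requirements and without monetary transfers.

For $n$ identical players with link cost $c>1$, the price lies strictly between $1$ and $3/2$, and $3/2$ is best possible. With at least two major players and $1<c_A<A/2$, it lies strictly between $2/3$ and $2$, and both constants are best possible.

Our main theorem describes the optimal networks of identical players who weight their two paths equally. For $1/2<c\le\varepsilon n^3$, with $\varepsilon>0$ an absolute constant, every optimal network consists of two hubs joined by internally disjoint paths.

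## I. Introduction

An Autonomous System that must survive a failure needs a second route to its destinations. Second routes require extra links, and they are usually longer than the first ones. How much does this cost the network as a whole, and what is the cheapest way to provide it?

Without reliability requirements, the optimal networks of distance-based formation games are simple. In the models of Jackson and Wolinsky [4], Fabrikant et al. [5] and Corbo and Parkes [6], a connected optimum can be taken to be a clique or a star. Other models add random or adversarial failures [7], [8], [9], or reward connectivity directly [10].

Meirom, Mannor and Orda [1], [2], building on [3], charge each player for the lengths of a primary path and a disjoint backup path. Their price of reliability (PoR) compares the best stable network of this game with the best stable network when one path suffices. They describe the optimum when links are cheap relative to the importance of the major players, and they point out that the PoR can fall below one. To our knowledge, the range of the PoR has not been determined, nor has the optimum when links are expensive.

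The obstacle is an extremal problem. When both paths count equally, the distance between two players is the length of a shortest cycle through both. Distances of this kind have been studied in connection with diameters [11] and spanners [12], whereas we need to minimize their sum in a sparse graph.

Neighboring problems have different answers. Flowers, that is, cycles sharing one node, minimize the ordinary mean distance among metric graphs of given length and number of edges [13]. Subdivided cubic graphs maximize the probability that a sparse network survives rare link failures [14]. Zhan [15] determines the minimum size of a $k$-connected graph in which each single vertex lies on a cycle of prescribed length.

Our contributions are the following.

- **Optimal networks.** For identical players and equally weighted paths, every optimum with $1/2<c\le\varepsilon n^3$ consists of two hubs joined by internally disjoint paths. When $n\ll c\ll n^3$, the paths have about $\sqrt{2c/n}$ nodes each, except for one, which is about three quarters as long.
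- **Identical players.** For $c>1$ and any weight of the backup path, reliability costs less than 50%. For equal weights we find the limiting PoR at every $c>1$. It equals $3/2$ throughout $n\le c\le3n$.
- **Major and minor players.** With at least two major players and $1<c_A<A/2$, we prove the tight bounds $2/3<PoR<2$.

The structural proof follows the stability method of extremal graph theory [16]: we first find the approximate shape and then remove all defects. It uses a greedy variant of the classical ear decomposition. Counting covering cycles against the cyclomatic number is also a known device (see [15]).

Section II presents the model. Section III treats optimal networks, and Section IV treats the price of reliability. Section V concludes.

## II. Model

We use the game of [1] with symmetric reliability requirements and no transfers. There are $n\ge3$ players, divided into major players $T_A$ and minor players $T_B$. A major player has weight $w_i=A>1$ and pays $c_i=c_A$ per link. A minor player has weight $w_i=1$ and pays $c_i=c_B\ge c_A$. A network is a simple graph on the players.

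**Definition 1.** Fix $\delta\in[0,1]$. Let $D(i,j)$ be the minimum of $(d+\delta d')/(1+\delta)$ over pairs of distinct, disjoint $i$–$j$ paths of lengths $d\le d'$. It is infinite if there is no such pair. The cost of player $i$ is
$$C(i)=c_i\deg(i)+\sum_{j\ne i}w_jD(i,j),$$
and the social cost is $\mathcal S=\sum_iC(i)$. In the *bare* game, $D(i,j)$ is replaced by the hop distance.

All our results hold whether "disjoint" means internally node-disjoint or link-disjoint. By *identical players* we mean that all weights are $1$ and all link costs are $c>0$.

**Definition 2.** A network of finite cost is *stable* if no player strictly gains by removing one of its links, and no new link strictly benefits one of its ends without hurting the other. Let $\mathcal S_{optimal}$ be the minimum social cost. Let $\tilde{\mathcal S}$ and $\tilde{\mathcal S}^{(bare)}$ be the minimum social costs of stable networks in the two games. The prices of stability and of reliability are
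$$PoS=\tilde{\mathcal S}/\mathcal S_{optimal},\qquad PoR=\tilde{\mathcal S}/\tilde{\mathcal S}^{(bare)}.$$

This is pairwise stability as in [4]. The definition in [1] differs only in its treatment of ties.

**Definition 3.** A *theta network* consists of two hubs joined by $k\ge2$ internally disjoint paths. The *size* of a path is its number of internal nodes. The *book* is the theta network with sizes $0,1,\dots,1$.

For identical players we write
$$\mu=\frac{2c}{n},\qquad \varphi=\varphi(\mu)=\min_{x\in\{1,2,\dots\}}\Big(x+\frac{\mu}{x}\Big).$$

## III. Static Analysis: Optimal Networks

Throughout this section the players are identical and $\delta=1$.

**Theorem 4.** There is an absolute constant $\varepsilon>0$ such that the following hold.

A) If $c<1/2$, the unique optimum is the clique. If $c\ge n^3/4$, it is the cycle.

B) If $1/2<c\le\varepsilon n^3$, every optimum is a theta network. If in addition $c\le n/2$, it is the book.

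C) Let $n\to\infty$ with $c\ge n/2$ and $c=o(n^3)$. Then
$$\mathcal S_{optimal}=2cn+\big(\varphi+1+o(\sqrt\mu)\big)n^2 .$$
For large $n$, the sizes $x_1\le\dots\le x_k$ in an optimum satisfy $x_k-x_3\le1$. If also $c/n\to\infty$, then $x_1=(3/4+o(1))\sqrt\mu$, and every other size is $(1+o(1))\sqrt\mu$.

The function $\varphi$ reflects a simple trade-off. With paths of size $x$, the network needs about $n/x$ links beyond those of a cycle, and a typical pair lies on a cycle of length $2x+2$. One path is kept shorter because it serves as the return route for pairs on a common path. The work lies in showing that no other network does even slightly better.

### A. Setup

We relax the problem so that links can be contracted freely. Until Subsection E, a *graph* is a 2-edge-connected multigraph, with loops allowed.

For $u\neq v$, let $\kappa(u,v)$ be the length of a shortest closed trail through $u$ and $v$, and put $\kappa(u,u)=0$. Equivalently, $\kappa(u,v)$ is the least total length of two link-disjoint $u$–$v$ paths. It is therefore at most the number of links in any 2-edge-connected subgraph containing both nodes. In particular, $\kappa$ satisfies the triangle inequality.

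Fix one shortest closed trail for each unordered pair, and let $U(e)$ count the pairs whose trail uses the link $e$. Put
$$K(u)=\sum_v\kappa(u,v),\qquad W=\tfrac12\sum_uK(u)=\sum_eU(e),$$
$$\mathrm{ex}=|E|-|V|,\qquad \Psi=W+\mu n\cdot\mathrm{ex}.$$
A network has social cost at least $\Psi+2cn$. Equality holds for theta networks under both notions of disjointness.

Let $L=\sqrt\mu$. We consider a sequence of instances with $n\to\infty$ and $1\le L=o(n)$. By passing to subsequences, we may assume that either $L$ is bounded or $L\to\infty$. **From now on, $G$ minimizes $\Psi$ among graphs on $n$ nodes.** It has no loops, since deleting a loop lowers $\Psi$.

Let $x$ attain the minimum defining $\varphi$. A theta network with $\lceil(n-2)/x\rceil$ paths of sizes between $1$ and $x$ has $\mathrm{ex}\le n/x$ and $\kappa\le2x+2$. Since $\varphi\le\lceil L\rceil+L\le3L$, we get
$$\Psi(G)\le(\varphi+1)n^2,\qquad W(G)\le4Ln^2,\qquad \mathrm{ex}(G)\le4n/L. \tag{1}$$

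The first lemma bounds the cost of restoring nodes that a modification has removed.

**Lemma 5.** Let a graph have $n'\in[n/2,n]$ nodes and $W=O(Ln^2)$. By subdividing links we can bring it to $n$ nodes, keeping $\mathrm{ex}$ fixed and increasing $W$ by $O(Ln)$ per added node.

*Proof.* For each node $u$, choose $u'\ne u$ minimizing $\kappa(u,u')$, and a link $e_u$ at $u$ on their trail. Suppose that we subdivide $e_u$ by a new node $z$. Then $\kappa(z,u)\le\kappa(u,u')+1$. For $v\ne u$, the union of the trails of $\{u,u'\}$ and $\{u,v\}$ gives $\kappa(z,v)\le2\kappa(u,v)+1$.

Distinct nodes have $\kappa\ge2$, so $W$ grows by at most $4K(u)+U(e_u)$. Each link is chosen at most twice, so the average of this quantity over $u$ is at most $10W/n'$. Over at most $n/2$ steps, $W$ grows by a factor of at most $e^{10}$. Hence every step costs $O(Ln)$. ∎

**Lemma 6.** In $G$, all distances $\kappa$ are at most $M:=100L$.

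*Proof.* By (1), some node $z$ has $K(z)\le8Ln$. Let $X=\{v:\kappa(z,v)>24L\}$. By the triangle inequality, $K(v)>16Ln$ on $X$.

Suppose that $X$ contains a path with $\lceil L\rceil$ nodes, and join its ends to $z$ by two new links. Every node $v$ of the path now has $\kappa(z,v)\le3L$, and so $K(v)\le11Ln$. Thus $W$ drops by at least $\frac52\mu n$, while the links cost $2\mu n$. This contradicts minimality.

Now let $u\in X$. Follow two link-disjoint $u$–$z$ paths until they first leave $X$, which takes at most $L$ links each. Add shortest closed trails through $z$ and each of the two exit nodes. The union is 2-edge-connected and has at most $50L$ links. So $\kappa(z,u)\le50L$ for every node $u$. ∎

### B. Hubs and routes

Next we find a small set that meets almost all short paths.

**Lemma 7.** There is a nonempty set $H$ of $o(n/L)$ nodes such that all balls of radius $M$ in $G-H$, in the hop distance, have $o(n)$ nodes.

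*Proof.* By Lemma 6, $G$ is not a cycle. Its nodes of degree at least three have total degree at most $6\,\mathrm{ex}$. They divide the links into at most $3\,\mathrm{ex}$ *chains*, whose internal nodes have degree two. Each chain has at most $M$ links.

Fix $0<\theta<1/24$, and call a chain *short* if it has at most $\theta L$ links. The union of the short chains has at most $12\theta n$ links. Let $\rho$ be its cyclomatic number. Contracting all its links lowers $\mathrm{ex}$ by $\rho$ and does not increase $W$. By Lemma 5, restoring the lost nodes costs $O(\theta Ln^2)$. Minimality gives $\rho=O(\theta n/L)$.

Choose $\rho$ short chains whose removal makes this union acyclic, and put one end of each into $H$. The remaining nodes of degree at least three, with the short chains between them as edges, form a forest. Weight its nodes by their degrees in $G$, and root each tree. Repeatedly take a lowest node whose subtree has weight above $1/\theta$, and move that node from the forest into $H$. This adds at most $6\theta\,\mathrm{ex}$ nodes to $H$. Each remaining tree meets at most $1/\theta$ chains.

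A path in $G-H$ can pass from one tree to another only by traversing a whole chain that is not short. A path of length at most $M$ does so at most $100/\theta$ times. Hence a ball of radius $M$ meets $O_\theta(1)$ chains and has $O_\theta(L)=o(n)$ nodes.

Finally, let $\theta\to0$ sufficiently slowly, and add one node to $H$ if it is empty. ∎

We shall use the following construction twice. Let $H$ be any nonempty set of nodes, called *hubs*. Specify a family of trails with both ends in $H$, called *routes*, such that every non-hub lies on a route with at most $M$ links.

For $u\notin H$, let $p(u)+1$ be the length of a shortest route through $u$. A *thread* of a subgraph is a maximal path of non-hubs that have degree two in that subgraph. Let $t(u)$ be the number of nodes in the thread of $G$ containing $u$, with $t(u)=0$ if there is none.

**Greedy decomposition.** Start from a subgraph $G_0$ with node set $H$. At step $i=1,\dots,q$, add a shortest route that contains an uncovered node. The newly covered nodes form the $i$th *class*. Let $x_i$ be its size, and write the length of the route as $x_i+s_i+1$.

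At least $x_i+1$ links of this route are incident with the class, and all of these are new. Hence $s_i\ge0$, and
$$\omega:=|E(G)|-|E(G_0)|-\sum_i(x_i+1)\ge0 .$$
On the $i$th class we have $p(u)=x_i+s_i$, and this value is nondecreasing in $i$. At every stage, each thread lies within one class, because the first route to meet it traverses all of it. In particular, $t(u)\le x_i\le M$ on the $i$th class.

**Lemma 8.** $\displaystyle\sum_{u\notin H}\big(p(u)-t(u)\big)\le3M\sum_is_i+5M^2\omega$.

*Proof.* We track $\Pi$, the sum of the squared sizes of the threads in the current subgraph. Suppose that step $i$ adds $x_i+\rho_i$ links.

*Case $\rho_i=1$.* If the route visits new nodes $y\ge x_i$ times, in $j$ maximal runs, then it has at least $y+j$ new links. So there is a single run, it repeats no node, and the other $s_i$ links of the route are old. The run becomes a thread of size $x_i$.

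Old threads are affected only at the two nodes where the run is attached. If such a node lies in an old thread, the route continues from it along old links to an end of that thread. Remove the nodes so traversed, including the attachment nodes. There are at most $s_i$ of them in total, and what remains of each old thread still lies within one thread. Thus $\Pi$ changes by at least $x_i^2-2Ms_i$.

*Case $\rho_i\ge2$.* The new nodes have degree at least two, so the new links have at most $2\rho_i$ ends at old nodes. Hence $\Pi$ changes by at least
$$-2\rho_iM^2\ge x_i^2-5(\rho_i-1)M^2.$$

After the last step, add the remaining links of $G$. Each lowers $\Pi$ by at most $2M^2$. Their number, plus $\sum_i(\rho_i-1)$, is $\omega$. Therefore
$$\sum_ut(u)=\Pi(G)\ge\sum_ix_i^2-2M\sum_is_i-5M^2\omega .$$
The lemma follows from $\sum_up(u)=\sum_i(x_i^2+x_is_i)$. ∎

### C. Approximate structure

**Proposition 9.** There are nodes $h,h'$, possibly equal, such that all but $o(n)$ nodes lie on $h$–$h'$ paths whose internal nodes have degree two in $G$. If $h=h'$, these paths are cycles through $h$. Moreover, $\Psi(G)=(\varphi+1+o(L))n^2$. If $L\to\infty$, then $\mathrm{ex}(G)=(1+o(1))n/L$.

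*Proof.* Take $H$ from Lemma 7. Let the routes be all trails with both ends in $H$. By Lemma 6, every non-hub lies on one with at most $M$ links. Run the decomposition with no links in $G_0$, and put
$$r=|E(G)|-(n-|H|)=\mathrm{ex}+|H|=q+\omega,\qquad P=\sum_{u\notin H}p(u).$$

*Step 1: the lower bound.* Call two non-hubs *far* if their hop distance in $G-H$ exceeds $M$. Cut the trail of a far pair at its visits to $H$. The resulting *pieces* are routes, and no piece contains both nodes. Hence
$$\kappa(u,v)\ge p(u)+p(v)+2 . \tag{2}$$
By Lemma 7, uniformly in $u\notin H$,
$$K(u)\ge np(u)+P+2n-o(Ln). \tag{3}$$
It follows that $W\ge nP+n^2-o(Ln^2)$ and $\Psi/n\ge P+\mu r+n-o(Ln)$. On the other hand,
$$P+\mu r=\varphi\,(n-|H|)+\sum_i(x_i^2+\mu-\varphi x_i)+\sum_ix_is_i+\mu\omega ,$$
and every summand is nonnegative. Comparison with (1) gives the stated value of $\Psi$, together with
$$W=nP+n^2+o(Ln^2),\qquad \sum_i(x_i^2+\mu-\varphi x_i)+\sum_ix_is_i+\mu\omega=o(Ln). \tag{4}$$

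*Step 2: counting link ends at hubs.* Call a link end at a hub a *port*, and let $\beta=\sum_{v\notin H}(\deg v-2)$. There are exactly $2r-\beta$ ports. We claim that $\beta=o(n/L)$, and that all but $o(n^2)$ far pairs have exactly two pieces.

Suppose first that $L$ is bounded. By (4), $\omega=o(n)$, and $s_i=0$ for all but $o(n)$ classes. A route with $s_i=0$ has only new links, so it contributes two new ports. Thus $\beta=o(n)$. By (4) and integrality, equality holds in (2) for all but $o(n^2)$ far pairs. This proves the claim.

Now suppose that $L\to\infty$. Then $\varphi=2L+o(1)$, so (4) gives $\sum_i(x_i-L)^2=o(Ln)$. Since $q=O(n/L)$, the Cauchy–Schwarz inequality gives $\sum_i|x_i-L|=o(n)$. With (4), this yields
$$q,\ r,\ \mathrm{ex}=(1+o(1))n/L,\qquad P=(1+o(1))Ln,\qquad W=(1+o(1))Ln^2 .$$

Contract any link $e$, and regard one of its ends, $w$, as disappearing. This lowers $W$ by at least $K(w)+U(e)-n$ and leaves $\mathrm{ex}$ unchanged.

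In the contracted graph, all but $2\,\mathrm{ex}=o(n)$ nodes have degree two. By orienting the chains, assign distinct incident links $e_u$ to these nodes $u$. Subdividing $e_u$ increases $W$ by at most $K(u)+U(e_u)+n+M$, evaluated in the contracted graph. The average of this quantity is at most $(3+o(1))Ln$. By minimality,
$$U(e)+K(w)\le(3+o(1))Ln. \tag{5}$$

Fix $0<\eta<1$. If $e$ joins a hub to a non-hub $w$ with $p(w)\ge(1-\eta)L$, then (3) and (5) give $U(e)\le(1+\eta+o(1))Ln$.

All other ports belong to the subgraph induced by $H$ and the nodes with $p<(1-\eta)L$. These nodes form the first $q'$ classes, and $q'=o(r)$ because each such class has $(x_i-L)^2\ge\eta^2L^2$. Each later class accounts for $x_i+1$ distinct links outside this subgraph. So in the subgraph, the number of links exceeds the number of non-hubs by at most $q'+\omega$. Its non-hubs have degree at least two, so it has at most $2(q'+\omega)=o(r)$ ports. By (5), their links have $U=O(Ln)$.

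Letting $\eta\to0$ slowly, we find that the sum of $U$ over all ports is at most
$$(1+o(1))Ln(2r-\beta)+o(n^2)=(2+o(1))n^2-(1+o(1))Ln\beta .$$
A trail with $j$ pieces uses $2j$ ports. There are $(1/2-o(1))n^2$ far pairs, each with $j\ge2$. The claim follows.

*Step 3: only two hubs matter.* The non-hubs of degree at least three have total degree at most $3\beta$. They and their adjacent threads account for $O(\beta M)=o(n)$ nodes. Every other non-hub lies on a thread attached to hubs at both ends, which forms a whole piece of any closed trail through it.

For all but $o(n^2)$ pairs, the trail therefore consists of exactly two such pieces. Since the trail is closed, the two pieces have the same ends. Some node has $n-o(n)$ partners of this kind, and we take $h,h'$ to be the ends of its piece. ∎

### D. Exact structure

We now straighten the exceptional part of $G$. This improves its connections to a constant fraction of all nodes, and the losses are of smaller order.

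**Proposition 10.** For large $n$, $G$ is a theta network without parallel links.

*Proof.* Now let $H=\{h,h'\}$, and let the routes be the $h$–$h'$ trails. Call a thread *direct* if, with its two outer links, it is a route. Let $Y$ be the set of nodes on direct threads, and let $X$ be the set of other non-hubs. By Proposition 9, $|X|=o(n)$.

Every non-hub $u$ lies on a route with at most $M$ links. Indeed, take a shortest closed trail through $u$ and a node of a direct thread not containing $u$, and remove that thread.

If $h\ne h'$ are adjacent, place one link $hh'$ in $G_0$. Otherwise let $G_0$ have no links. Run the decomposition. The *strands* are this initial link, if present, followed by the classes in order. If the first strand is a class, then $s_1=0$. If $h\ne h'$, the first strand comes from a shortest $h$–$h'$ path.

Let $f(u)$ be the size of the class of $u$, and let $\sigma(u)=p(u)-t(u)$. Each direct thread is a class. We have $\sigma=0$ on $Y$ and $\sigma\ge1$ on $X$.

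*Step 1: a competitor.* Fix a small absolute constant $\eta>0$. Discard all classes with fewer than $\eta L$ nodes, but always keep the first strand. Since $q\le\mathrm{ex}+2\le5n/L$, at most $5\eta n$ nodes are discarded. Form a graph $\Theta$ by joining $h$ to $h'$ with a separate path through the nodes of each kept strand.

Let $\omega'$ be $\omega$ plus the number of discarded classes. Then $\mathrm{ex}(\Theta)=\mathrm{ex}(G)-\omega'$. Put
$$\Delta=\sum_{\text{kept }i}x_is_i+\mu\omega' .$$
A kept class has $s_i\le x_is_i/(\eta L)$, and a discarded class has $s_i\le M$. Lemma 8 therefore gives
$$\sum_u\sigma(u)=O_\eta(\Delta). \tag{6}$$

*Step 2: comparing distances.* All distances $\kappa_\Theta$ are at most $2M$. We divide the pairs of nodes of $\Theta$ into four groups.

**(i) Nodes $u,v$ in different classes, with $v\in Y$.** Removing the thread of $v$ from their trail in $G$ leaves a route through $u$. Thus $\kappa_G(u,v)\ge p(u)+f(v)+2$, whereas $\kappa_\Theta(u,v)=f(u)+f(v)+2$. At least $n/2$ nodes of $Y$ are kept, and every class with $s_i>0$ lies in $X$. So this group gains at least $\frac n2\sum_{\text{kept}}x_is_i$.

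**(ii) Nodes $u,v\in X$ in different classes.** Here $\kappa_G(u,v)\ge t(u)+t(v)$. The loss is at most $\sigma(u)+\sigma(v)+2\le2\sigma(u)+2\sigma(v)$. The total loss is at most $2|X|\sum\sigma$.

**(iii) A node $u$ on a thread, and a node $v$ on the same thread or in $H$.** If $h=h'$, then $\kappa_\Theta(u,v)=f(u)+1$ and $\kappa_G(u,v)\ge t(u)+1$, so the loss is at most $\sigma(u)$.

Let $h\ne h'$. Take the symmetric difference of the link sets of the trail of $\{u,v\}$ and a shortest route through $u$. It has odd degree exactly at $h$ and $h'$, and it omits the $t(u)+1$ links incident with the thread of $u$. So it contains an $h$–$h'$ path $Q$ that avoids $u$ and has length
$$|Q|\le\kappa_G(u,v)+p(u)-2t(u)-1 .$$

If $u$ is not in the first strand, that strand has at most $|Q|$ links. If $u$ is in the first strand, then $Q$ visits a non-hub outside it, because links among the nodes of a shortest path join only consecutive nodes. By the greedy rule, the second strand then has at most $|Q|-1$ nodes. In both cases,
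$$\kappa_\Theta(u,v)\le f(u)+1+|Q|\le\kappa_G(u,v)+2\sigma(u),$$
unless $u$ is in the first strand and the second was discarded.

This exception concerns $O(L^2)$ pairs and occurs only if $\omega'\ge1$. It costs $O(L^3)=O(L)\Delta$. The total loss in this group is thus $O(L)\left(\sum\sigma+\Delta\right)$.

**(iv) All remaining pairs.** The pair of hubs loses at most $2M$. Any other remaining pair consists of two nodes of one class that share no thread, or of a hub and a node with $t=0$. The non-hubs in these pairs lie in $X$. Each $u\in X$ belongs to at most $f(u)-t(u)+2\le3\sigma(u)$ of them, so they lose $O(L)\sum\sigma$ in total.

By (6), and since $|X|$ and $L$ are $o(n)$,
$$W(\Theta)\le W(G)-\frac n2\sum_{\text{kept}}x_is_i+o(n)\Delta+2M .$$

At most $\eta L\omega'$ nodes were discarded. Lemma 5 restores them at cost $O(\eta\mu n\omega')$, with a constant independent of $\eta$. We choose $\eta$ so that this cost is at most $\mu n\omega'/2$. The resulting graph has
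$$\Psi\le\Psi(G)-\big(\tfrac12-o(1)\big)n\Delta+2M .$$
If $\Delta>0$, then $\Delta\ge1$, which contradicts minimality. Hence $\Delta=0$. It follows that $\omega=0$ and, by (6), that $X=\emptyset$. So $G$ consists of its direct threads and at most one link $hh'$.

*Step 3: the hubs are distinct.* Suppose that $h=h'$, so that $G$ is a flower. Let its largest thread have $x$ nodes, and put $y=n-1-x>0$.

If $x\ge2$, turn one node of this thread into a second hub. Form the theta network whose sizes are $0$, $x-1$ and the sizes of the other threads. It has the same number of links. Pairs between the largest thread and the other threads gain $(2x-1)y$ in total. Each pair within one of the other cycles loses $1$, and there are at most $(x+1)y/2$ such pairs. The remaining distances are unchanged, so $W$ strictly decreases.

If $x=1$, then $G$ has $2n-2$ links and $W=4\binom n2-(2n-2)$. The book has one link fewer, and its $W$ is larger by one. Since $2c>1$, the book is better. Both cases contradict minimality. ∎

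### E. Proof of Theorem 4

A) In a simple network, adjacent pairs have $\kappa\ge3$ and other pairs have $\kappa\ge4$. A network with $m$ links therefore satisfies
$$\mathcal S\ge4\binom n2+(2c-1)m, \tag{7}$$
with equality for the clique and the book. This settles $c<1/2$.

The cycle costs less than $2cn+n^3/2$, and every other network of finite cost has at least $n+1$ links. This settles $c\ge n^3/4$.

B) Proposition 10 applies to every sequence of minimizers with $n/2\le c=o(n^3)$. Hence, for some $\varepsilon>0$, all minimizers of $\Psi$ are simple theta networks whenever $n/2\le c\le\varepsilon n^3$. The relaxation is exact on these networks, so they are precisely the optima of the game.

For smaller $c$, note that $1/2<c\le\varepsilon n^3$ forces $n$ to be large once $\varepsilon$ is small. Consider an optimum at $c=n/2$. By Lemma 6, its sizes are at most $100$. Let $y$ be the sum of $x_i-1$ over its nonempty paths. Let $I=1$ if the hubs are adjacent, and $I=0$ otherwise. The network has $2n-4-y+I$ links.

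Pairs of non-hubs on different paths contribute
$$\sum_ix_i(x_i-1)(n-2-x_i)\ge2y(n-102)$$
to $W-4\binom n2$. The other pairs contribute at least $-(2n-3)I$, since triangles require $I=1$. So the cost exceeds that of the book by at least $y(n-204)+(1-I)(n-3)$.

Thus the book is the unique optimum at $c=n/2$. By (7), it is also optimal at $c=1/2$. The cost of each network is affine in $c$, so the book is the unique optimum in between.

C) The value of the optimum is given by Proposition 9. Let $g(x)=x(x+3)/2$. A theta network with sorted sizes has
$$W=2\binom n2+\sum_ix_i^2(n-2-x_i)+\sum_{i\ge2}g(x_i)(x_i+x_1)+\big(g(x_1)+1\big)(x_1+x_2).$$
For unsorted sizes, this expression is an upper bound on $W$. So at an optimum, moving one node between paths cannot decrease it.

The sizes $x_3,\dots,x_k$ enter through a common function that is strictly convex on $[0,M+1]$ for large $n$. Hence they differ by at most one.

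If $L\to\infty$, then $k=\mathrm{ex}+2=(1+o(1))n/L$, so these sizes are $(1+o(1))L$. Moving a node from path $k$ to path $1$ changes the expression by
$$2n(x_1-x_k)+\sum_{i\ge2}g(x_i)+O(n+L^2)=2n\big(x_1-\tfrac34L\big)+o(nL).$$
Thus $x_1\ge(3/4-o(1))L>0$, and the reverse move gives the matching upper bound. For path $2$, the corresponding change is $2n(x_2-L)+o(nL)$, which gives $x_2=(1+o(1))L$. ∎

## IV. Static Analysis: The Price of Reliability

### A. Identical players

Theta networks are also good equilibria. When the hubs are not adjacent, every link is indispensable, so only link additions need to be checked.

**Theorem 11.** Assume identical players and $c>1$.

A) For every $n\ge3$ and $\delta\in[0,1]$, a stable network exists and $1<PoR<3/2$.

B) Let $\delta=1$. As $n\to\infty$, uniformly in $c>1$, we have $PoS\to1$ and
$$PoR=\frac{\mu+\varphi(\mu)+1}{\mu+2}+o(1).$$
In particular, $PoR\to3/2$ whenever $n\le c\le3n$.

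*Proof.* A) In the bare game, a network with $m$ links costs at least $2(c-1)m+2n(n-1)$. The star attains this bound with $m=n-1$, and it is stable. Hence
$$B:=\tilde{\mathcal S}^{(bare)}=2c(n-1)+2(n-1)^2 .$$
A reliable network has $m\ge n$, and $D$ is at least the hop distance, so its cost exceeds $B$.

It remains to find a stable network of cost below $\frac32B$. Costs are nondecreasing in $\delta$, so we may bound them at $\delta=1$. No player removes a link that has an end of degree two.

*Case 1: $c\le n+1$ or $n\le4$.* For $n=3$, the book is a triangle and is stable. Let $n\ge4$. Adding the hub link to $K_{2,n-2}$ gives the book, and lowers each hub's distance cost by
$$\gamma=\frac{1+(n-2)\delta}{1+\delta}\le\frac{n-1}2 .$$
A link between non-hubs is worth at most $1$ to each end in the book. In $K_{2,n-2}$ it is worth $(1+2\delta)/(1+\delta)\le\gamma$. So the book is stable if $c\le\gamma$, and $K_{2,n-2}$ is stable if $c>\gamma$.

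The values of $\mathcal S-\frac32B$ for these two networks are at most
$$c(n-3)-n(n-2)\qquad\text{and}\qquad c(n-5)-(n-1)(n-3),$$
respectively. Each is negative whenever the corresponding network is used.

*Case 2: $c>n+1$ and $n\ge5$.* Take a theta network with all sizes $2$, except for one size $1$ when $n$ is odd. Here $D\le3$ for all pairs.

From a new link, a non-hub gains at most $2$ on its new neighbor, $3/2$ on each old neighbor, and $1$ on each other player. The total is at most $n+1<c$. From the hub link, a hub gains at most $2$ on the other hub and $1$ on every other player, since the backup paths to its neighbors shrink by at most two. The network is therefore stable.

For even $n$ it costs at most $3c(n-2)+3n(n-1)$. For odd $n$ it costs at most $c(3n-5)+(3n-1)(n-1)$. Subtracting $\frac32B$ leaves $3(n-1-c)$ and $2(n-1-c)$, respectively, and both are negative.

B) It suffices to treat sequences along which $\mu$ is bounded or tends to infinity.

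Fix an integer $x\ge3$, and take a theta network with $\lceil(n-2)/x\rceil$ paths of sizes between $1$ and $x$. It costs at most $(\mu+\mu/x+x+1)n^2$. Since $D\le x+1$, a new link saves a player at most $(n-1)x$. So this network is stable whenever $c\ge nx$.

If $\mu\to\infty$, this gives $PoR\le1+1/x+o(1)$ for every fixed $x$. Also $PoS\le PoR$, since $\mathcal S_{optimal}>B$. Both prices tend to $1$, as does the claimed expression.

If $\mu$ is bounded, then $B=(\mu+2+o(1))n^2$, and Theorem 4 gives
$$\mathcal S_{optimal}=(\mu+\varphi+1+o(1))n^2 .$$
We have $\varphi=1+\mu$ for $\mu\le2$, and $\varphi=2+\mu/2$ for $2\le\mu\le6$. So for $c\le3n$, the stable networks of part A attain this value asymptotically. For $c>3n$, the minimizer $x$ in $\varphi$ satisfies $x\ge3$ and $x(x-1)\le\mu$. Hence $c\ge nx$, and the network above is stable and attains the value asymptotically.

Finally, for $2\le\mu\le6$ the expression equals $(3\mu/2+3)/(\mu+2)=3/2$. ∎

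### B. Major and minor players

We turn to the regime $1<c_A<A/2$ of [1]. There, reliability can help, because it forces major players to keep links that mainly benefit minor players. This benefit is limited: a major player keeps a link to a well-connected minor player only if it uses that link to reach a poorly connected one.

**Theorem 12.** Assume $|T_A|\ge2$, $1<c_A<A/2$ and $c_A\le c_B$. For every $\delta\in[0,1]$, both games have stable networks, and
$$\tfrac23<PoR<2 .$$
Over this parameter range, neither constant can be improved.

*Proof.* Put $a=|T_A|$ and $b=|T_B|$. For $j=1,2$, let $G_j$ consist of a clique on $T_A$, with every minor player linked to the same $j$ major players. These networks appear in [3] and [1].

The network $G_1$ is stable in the bare game, and $G_2$ is stable in the reliable game. Indeed, the links of minor players are indispensable. A clique link is worth at least $A/2>c_A$ to each end. A new link is worth at most $1<c_A$ to a player whose partner is minor.

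*Upper bound.* In the bare game, each pair of major players contributes at least $2c_A+2A$, whether or not they are linked. At least $b$ links have a minor end. So every connected network costs at least
$$\binom a2(2c_A+2A)+b(c_A+c_B)+(A+1)ab+b(b-1).$$
In $G_2$, the first term is replaced by at most $\binom a2(2c_A+3A)$, and each other term at most doubles. Hence $PoR<2$.

*Lower bound.* Consider a stable network of the reliable game. Suppose that two major players are not linked, and use paths of lengths $2\le d\le d'$. A new link gives them paths of lengths $1$ and $d$, saving each at least $A/(1+\delta)>c_A$. So $T_A$ is a clique.

Let $m_1$ be the number of links between major and minor players. We claim that
$$m_1\le\tfrac23(a+1)b. \tag{8}$$
This is trivial for $a=2$, so assume $a\ge3$. Divide the minor players into sets $V_1$, $V_2$ and $V_3$, according to whether they have at most one, exactly two, or at least three major neighbors. Let $e_1$ and $e_3$ count the links from $T_A$ to $V_1$ and to $V_3$.

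Suppose that a major player $j$ removes its link to some $i\in V_3$. Then $D(j,i)$ grows by at most $1<c_A$. The value $D(j,v)$ is unchanged for every other $v\in T_A\cup V_2\cup V_3$. Indeed, the clique still supplies paths of lengths $(1,2)$ if $v$ is adjacent to $j$, and $(2,2)$ otherwise. By stability, there must be some $v\in V_1$ for which every optimal pair of $j$–$v$ paths uses the link $ji$.

Fix an optimal pair of paths for each $j\in T_A$ and $v\in V_1$. It uses two links at $j$. If $jv$ is a link, we may take it as one of the two paths. Thus $e_3\le2a|V_1|-e_1$. Also $e_3\le a|V_3|$ and $e_1\le|V_1|$. Therefore
$$m_1\le e_1+2|V_2|+\tfrac13\big(2a|V_1|-e_1\big)+\tfrac23a|V_3|\le\tfrac23(a+1)b,$$
which proves (8).

The bare cost of $G_1$ is
$$\binom a2(2c_A+2A)+(A+1)(2a-1)b+\big[b(c_A+c_B)+2b(b-1)\big].$$
We compare our network with these three terms.

- Its pairs of major players cost at least the first term.
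- Its major–minor distances cost at least $(A+1)(2ab-m_1)$. By (8), this is at least two thirds of the second term.
- Let $m_2\le\binom b2$ count its links between minor players. Then $m_1+m_2\ge b$. Since $c_B>1$, the remaining cost is at least
$$(c_A+c_B)m_1+2c_Bm_2+2b(b-1)-2m_2\ \ge\ \tfrac23\big[(c_A+c_B)(m_1+m_2)+2b(b-1)\big].$$

The first term is positive, so $PoR>2/3$.

*Tightness.* Fix $b\ge1$, and let $c_B\to\infty$ with all other parameters fixed. Every reliable network costs at least $2bc_B$, whereas $G_1$ costs $bc_B+O(1)$. Hence $PoR\to2$.

For the other extreme, take $a=2$ and $c_A=c_B=b+1$, and let $A\to\infty$. In a stable bare network, the two major players are linked. No minor player is linked to both of them. Otherwise, a major player could drop that link, saving $b+1$ while its distance to each minor player grew by at most one. Hence $\tilde{\mathcal S}^{(bare)}\ge(3b+2)A$. Comparing with $G_2$ gives
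$$\limsup_{A\to\infty}PoR\le\frac{2b+2}{3b+2}\cdot\frac{1+2\delta}{1+\delta}.$$
This tends to $2/3$ as $b\to\infty$ and $\delta\to0$. ∎

The first tightness example also shows that the assertion $PoR<1$ in [1, Proposition 8] requires a further hypothesis, since it fails for large $c_B$. The second confirms that the phenomenon identified there occurs, and shows that the saving can approach one third.

## V. Conclusions

For identical players who weight both paths equally, the theta network takes over the role that the star plays in the bare game. For $1/2<c\le\varepsilon n^3$, every optimum has two hubs, and higher link costs are met by lengthening the paths between them. The price of reliability stays below $3/2$ for identical players with $c>1$, and between $2/3$ and $2$ in the two-type regime of Theorem 12.

Two questions remain open. First, our argument does not identify the exact optimum for $\varepsilon n^3<c<n^3/4$, where it has only a bounded number of links more than a cycle. We conjecture that it is a theta network there too. Theorem 11 does cover this window. Second, we have not determined the optimal networks or the limiting price of reliability for $\delta<1$.
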